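\documentclass[letterpaper,11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage{hyperref}

\DeclareMathOperator\card{card}
\DeclareMathOperator\ex{ex}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\begin{document}
\title[Interacting weights]{A finite de Finetti theorem for locally interacting weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider random configurations whose density is a product of local weight functions,
multiplied by an arbitrary function of a bounded additive statistic with values in $\Z^d$.
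This extends weighted exchangeability on a finite alphabet from separable to interacting weights,
and it includes microcanonical ensembles with integer-valued conserved quantities.
For translation-invariant models of finite range on a discrete torus with $n$ sites,
we show that the law of a cube with $k$ sites is within total variation distance $O(k^{d+1}/n)$ of a mixture of Gibbs distributions.
The constant depends neither on the weights, which may vanish, nor on the value of the statistic,
so no mixing condition is needed.
The order is optimal over this class of models.
Without translation invariance, a bound of the same kind holds on average over non-interacting windows.
In the limit, we obtain a de Finetti theorem for stationary fields on a finite alphabet.
\end{abstract}

\maketitle

%------------------------------------------------------------------------------------------------
\section{Introduction}

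\quad de Finetti's theorem represents an infinite exchangeable sequence as a mixture of i.i.d. sequences.
Diaconis and Freedman \cite{DF80} made it quantitative:
on a finite alphabet $\mathcal{X}$, any $k$ out of $n$ exchangeable variables are within total variation distance $\card(\mathcal{X})\, k/n$ of such a mixture.
Predictive inference under distribution shift \cite{TR19} has drawn attention to the larger class of {\em weighted exchangeable} sequences,
whose probability mass function has the form
\begin{equation}
\label{eq:separable}
\left(\prod_{i=1}^n \lambda_i(x_i)\right) g(x_1, \ldots, x_n), \quad g \mbox{ symmetric}.
\end{equation}
The infinite de Finetti theorem for this class was studied in \cite{BC24, Lau88}.
Tang \cite{Tang23} proved finite versions, with errors expressed through the ratios $r_i = \inf \lambda_i/\sup \lambda_i$.

\quad As pointed out in \cite{Tang23}, \eqref{eq:separable} is a change of measure with a {\em separable} density.
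The approximating laws therefore have independent terms,
which leaves out time series, spatial data and interacting particles.
Here we drop separability.
On a finite alphabet, $g$ is a function of the letter counts, so \eqref{eq:separable} is a special case of
\begin{equation}
\label{eq:local}
\left(\prod_{A} \lambda_A(x_A)\right) g\left( \sum_A T_A(x_A) \right),
\end{equation}
where $A$ runs over a family of sets of coordinates, and the $T_A$ are bounded functions with values in $\Z^d$.
The choice $g(z) = e^{\ip{\theta}{z}}$ gives the Gibbs distributions, which take the place of i.i.d. laws.
The choice $g = 1_{\{N\}}$ gives the microcanonical distributions, which take the place of urns.
The finite de Finetti problem is then to approximate the marginals of \eqref{eq:local} by mixtures of Gibbs distributions.
In statistical mechanics, this is the problem of the equivalence of ensembles.
Earlier work falls into three groups.
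\begin{itemize}[itemsep = 3 pt]
\item
For separable and identical weights, \cite{DF88} obtained the order $k/n$
under regularity conditions that allow Edgeworth expansions; see also \cite{DZ96}.
Non-identical weights have been treated for binary variables \cite{Hajek64} and for log-concave variables \cite{CF25}.
\item
For interacting weights, representations by mixtures of Gibbs measures are known in the infinite-volume limit \cite{AGL78, DSZ91, Georgii79}.
These results do not give a rate.
\item
Rates for interacting weights were proved under a mixing condition \cite{CM00},
away from phase transitions \cite{CO17},
and at high temperature \cite{Tasaki18}.
There the comparison is with a single Gibbs measure, and the hypotheses exclude phase coexistence.
\end{itemize}

\quad We show that once mixtures are allowed, the rate $1/n$ requires no regularity of the weights beyond integrability.
Suppose that the model \eqref{eq:local} is translation invariant and of finite range on a discrete torus with $n$ sites,
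and let $P_W$ be its marginal on a cube $W$ with $k$ sites.
Theorem \ref{thm:torus} gives a distribution $\Pi$ of parameters $\theta$ and boundary conditions $\xi$ such that
\begin{equation}
\label{eq:intro}
\left| P_W - \int \gamma_W^\theta(\cdot \,|\, \xi) \, \Pi(d\theta, d\xi) \right|_{TV} \le C' \, \frac{k^{d+1}}{n},
\end{equation}
where $\gamma_W^\theta(\cdot \,|\, \xi)$ is the Gibbs distribution on $W$.
The constant $C'$ depends only on $d$, the dimension of the torus, the range and the oscillation of $T_A$.
It does not depend on $\lambda$, $g$ or the state space.
Thus \eqref{eq:intro} holds at phase coexistence, with hard constraints, and at every attainable value of the statistic.
Proposition \ref{prop:sharp} shows that the order $k^{d+1}/n$ cannot be improved over this class.
Without translation invariance, the bound holds on average over non-interacting windows (Theorem \ref{thm:windows}).
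To our knowledge, these are the first bounds of order $1/n$ for general finite-range interactions.

\quad A local limit theorem is not available in this generality,
because the value $N$ may be arbitrarily unlikely under every Gibbs distribution.
Our argument has a combinatorial part and a probabilistic part.
The first treats random signs under a linear constraint.
The signs are revealed one at a time, and each deviation from an exponential tilt is charged to the decrease of a bounded potential.
The second reduces arbitrary weights to signs by comparing two copies of the system.

\quad Several ingredients come from elsewhere.
Our use of the Steinitz lemma is inspired by the proximity theorem of Eisenbrand and Weismantel \cite{EW20} for integer programs.
Revealing coordinates is the basis of correlation rounding \cite{RT12} and of information-theoretic proofs of de Finetti's theorem \cite{BGK23}.
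Conditioning on unordered pairs is the folding operation of \cite{BG13},
and separating windows by corridors is a classical device \cite{DT77}.

\quad Section \ref{sc2} sets up the model.
Sections \ref{sc3} and \ref{sc4} contain the combinatorial and the probabilistic estimates.
Section \ref{sc5} derives the finite and infinite de Finetti theorems, together with the lower bound.

%------------------------------------------------------------------------------------------------
\section{Background on interacting weights}
\label{sc2}

\quad We write $|\cdot|$ for the Euclidean norm, $|z|_H^2 := \ip{z}{Hz}$ for a positive definite matrix $H$,
and $|P - Q|_{TV} := \sup_E |P(E) - Q(E)|$.
The letter $C$ denotes absolute constants, and $[m] := \{1, \ldots, m\}$.

\quad Let $\mathcal{X}$ be a Polish space with a $\sigma$-finite measure $\nu$.
Let $V$ be a finite set of sites, and $\mathcal{A}$ a finite family of subsets of $V$.
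Each $A \in \mathcal{A}$ carries a measurable weight $\lambda_A: \mathcal{X}^A \to [0, \infty)$
and a bounded measurable statistic $T_A: \mathcal{X}^A \to \Z^d$.
Our only assumption on the weights is that
\begin{equation*}
R(dx) \propto \prod_{A \in \mathcal{A}} \lambda_A(x_A) \, \nu^{\otimes V}(dx)
\end{equation*}
can be normalized to a probability measure.
Put $S(x) := \sum_A T_A(x_A)$.

\begin{definition}
\label{def:exch}
A distribution $P$ on $\mathcal{X}^V$ is $(\lambda, T)$-exchangeable if $dP = g(S) \, dR$ for some $g: \Z^d \to [0, \infty)$.
\end{definition}

\quad For $W \subset V$, let $\partial W$ be the set of sites outside $W$ that belong to some $A$ meeting $W$.
Define
\begin{equation*}
\lambda_W(x) := \prod_{A \cap W \ne \emptyset} \lambda_A(x_A), \qquad S_W(x) := \sum_{A \cap W \ne \emptyset} T_A(x_A).
\end{equation*}
The {\em Gibbs distribution} on $W$ with parameter $\theta \in \mathbb{R}^d$ and boundary condition $x_{\partial W}$ is
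\begin{equation}
\label{eq:gibbs}
\gamma_W^\theta(dx_W \,|\, x_{\partial W}) \propto \lambda_W(x) \, e^{\ip{\theta}{S_W(x)}} \, \nu^{\otimes W}(dx_W).
\end{equation}
It is defined when the normalizing constant is positive and finite.
This condition does not depend on $\theta$, and it holds $R$-almost surely.

\quad We call the model {\em homogeneous of range $r$} if $V = (\Z/L\Z)^D$,
the sets $A$ are the translates of $\{0, \ldots, r\}^D$,
and the pairs $(\lambda_A, T_A)$ are the translates of one pair of functions.
In that case $K_0$ denotes a positive integer bounding the diameter of the range of $T_A$.
Note that every $(\lambda, T)$-exchangeable distribution is then translation invariant.

\quad Here are three examples.
First, let $\mathcal{X}$ be finite, let the sets $A$ be the singletons, and let $T_i(x)$ be the basis vector indexed by $x$.
Then Definition \ref{def:exch} is \eqref{eq:separable}, and \eqref{eq:gibbs} is a weighted i.i.d. law.
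Second, the Ising model with fixed magnetization is homogeneous with $d = 1$, and fixing also the energy gives $d = 2$.
Third, hard spheres on a torus, in any admissible number, form a homogeneous model with $d = 1$.
Here a site is a unit cell, its state is the configuration of centers in that cell, and $T$ counts the centers.

\quad Disjoint sets $W_1, \ldots, W_m \subset V$ are called {\em non-interacting} if no $A \in \mathcal{A}$ meets two of them.

\begin{proposition}
\label{prop:cond}
Let $X \sim P$ be $(\lambda, T)$-exchangeable, and let $W_1, \ldots, W_m$ be non-interacting.
Let $\mathcal{G}$ be generated by $S(X)$ and the coordinates outside $\cup_j W_j$.
Then $N := \sum_j S_{W_j}(X)$ is $\mathcal{G}$-measurable, and the conditional law of $(X_{W_1}, \ldots, X_{W_m})$ given $\mathcal{G}$ is
\begin{equation*}
\otimes_{j=1}^m \gamma^0_{W_j}(\cdot \,|\, X_{\partial W_j}) \quad \mbox{conditioned on } \Big\{ \sum_j S_{W_j} = N \Big\}.
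\end{equation*}
\end{proposition}
\begin{proof}
The difference $S - \sum_j S_{W_j}$ involves only the outside coordinates.
Given these coordinates, the density of $R$ factorizes over the windows, so the claim holds for $R$.
It holds for $P$ because $dP/dR$ is $\mathcal{G}$-measurable.
\end{proof}

\quad The problem is thus reduced to independent lattice vectors conditioned on their sum.
Their laws depend on the boundary conditions, over which we have no control.
This is why we need estimates that are uniform over all weights, even for a homogeneous model.

%------------------------------------------------------------------------------------------------
\section{A combinatorial estimate}
\label{sc3}

\quad In this section and the next, $d$ and $K$ are positive integers, and
\begin{equation*}
\mathbb{B} := \{u \in \Z^d: |u| \le 2dK\}, \qquad \kappa := \card(\mathbb{B}).
\end{equation*}
The set $\mathbb{B}$ contains $\{0, \ldots, K\}^d$,
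and the unit cubes centered at its points lie in a ball of radius $5dK/2$.
Since the unit ball has volume at most $(2 \pi e/d)^{d/2}$, we get
\begin{equation}
\label{eq:kappa}
K^d \le \kappa \le (11 \sqrt{d} K)^d.
\end{equation}
We write $\alpha \lesssim \beta$ for $\alpha \le C d^C \beta$.
The following theorem says that the biases of constrained signs are linear, up to a total error that does not grow with their number.

\begin{theorem}
\label{thm:signs}
Let $a_1, \ldots, a_m \in \Z^d$ satisfy $|a_j| \le K$, and let $H := K^2 \Id + \sum_j a_j a_j^\top$.
Assume that $\sum_j \varepsilon_j a_j = c$ has a solution $\varepsilon \in \{-1, 1\}^m$, and choose a solution uniformly at random.
Then
\begin{equation}
\label{eq:signs}
\sum_{j=1}^m \left| \E \varepsilon_j - \ip{a_j}{H^{-1} c} \right| \lesssim \kappa \left(1 + |c|_{H^{-1}}^2 \right).
\end{equation}
\end{theorem}

\quad The proof needs three lemmas.
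The first rests on the Steinitz lemma in the form of \cite{GS80}:
{\em vectors in $\mathbb{R}^d$ of norm at most $K$ that sum to zero can be ordered so that all partial sums have norm at most $dK$.}

\begin{lemma}
\label{lem:exit}
Let $f: \mathbb{B} \to [0, \infty)$ satisfy $f(0) = 1$, and count the exits in direction $v$ by
\begin{equation*}
\ex(v) := \card\{w: \ w, w+v \in \mathbb{B}, \ f(w) \ge 1 \ge f(w+v)\}.
\end{equation*}
For finitely many $v_j \in \Z^d$ with $|v_j| \le K$, and real numbers $F_j \ge 0$,
\begin{equation*}
\sum_j F_j \le \sum_j F_j \ex(v_j) + \frac{\sqrt{d}\, \kappa}{K} \Big| \sum_j F_j v_j \Big|.
\end{equation*}
\end{lemma}
\begin{proof}
Suppose first that all $F_j = 1$ and $\sum_j v_j = 0$.
By splitting the family, we may assume that no proper nonempty subfamily sums to zero.
Let $v_1, \ldots, v_p$ be a Steinitz ordering, and let $w_i := v_1 + \cdots + v_i$, with indices taken modulo $p$.
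The $p$ points $w_i$ are distinct, and their differences lie in $\mathbb{B}$.

\quad For each $s$, the walk $(w_i - w_s)_{s \le i \le s+p}$ starts and ends at the origin, where $f = 1$.
Let $i > s$ be the first index with $f(w_i - w_s) \le 1$.
Then $w := w_{i-1} - w_s$ is counted in $\ex(v_i)$.
The pair $(i \bmod p, w)$ determines $w_s$, and hence $s$.
Therefore $\sum_i \ex(v_i) \ge p$, as required.

\quad By repeating vectors, the lemma follows for rational $F_j$ with $\sum_j F_j v_j = 0$.
It extends to real $F_j$ with this property, since they form a rational polyhedral cone.
In general, let $z := \sum_j F_j v_j$, and cancel $z$ by appending the vectors $\pm K e_i$ with coefficients $|z_i|/K$.
It remains to use $\ex \le \kappa$ and $\sum_i |z_i| \le \sqrt{d}\, |z|$.
\end{proof}

\quad For $I \subset [m]$, let $Z_I(c)$ be the number of $\varepsilon \in \{-1,1\}^I$ with $\sum_{j \in I} \varepsilon_j a_j = c$,
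and let $\Sigma_I := \sum_{j \in I} a_j a_j^\top$.
If $Z_I(c) > 0$, choose such an $\varepsilon$ uniformly, and write $b_j(I, c) := \E \varepsilon_j$.
For $\theta \in \mathbb{R}^d$, define the potential
\begin{equation}
\label{eq:potential}
\Psi(I, c, \theta) := \sum_{u \in \mathbb{B}} \min\left\{1, \, e^{2\ip{\theta}{u}} \frac{Z_I(c + 2u)}{Z_I(c)} \right\} \in [0, \kappa].
\end{equation}
Its expected decrease when $\varepsilon_j$ is revealed is
\begin{equation*}
\Delta_j(I, c, \theta) := \Psi(I, c, \theta) - \E \Psi(I \setminus \{j\}, c - \varepsilon_j a_j, \theta).
\end{equation*}

\begin{lemma}
\label{lem:step}
We have $\Delta_j \ge 0$, and
\begin{equation*}
\sum_{j \in I} \left| b_j(I,c) - \ip{\theta}{a_j} \right|
\le 2 \sum_{j \in I} \Delta_j(I, c, \theta) + \frac{\sqrt{d}\, \kappa}{K} \, |c - \Sigma_I \theta| + 2 \sqrt{d}\, \kappa \, \ip{\theta}{\Sigma_I \theta}.
\end{equation*}
\end{lemma}
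\begin{proof}
Let $f(u) := e^{2\ip{\theta}{u}} Z_I(c+2u)/Z_I(c)$, and let $\ex$ refer to this function.
Fix $j \in I$.
Then $f = f^+ + f^-$, where
\begin{equation*}
f^\pm(u) := e^{2\ip{\theta}{u}} \frac{Z_{I \setminus \{j\}}(c + 2u \mp a_j)}{Z_I(c)}, \qquad p^\pm := f^\pm(0) = \mathbb{P}(\varepsilon_j = \pm 1).
\end{equation*}
Revealing $\varepsilon_j = \pm 1$ replaces $f$ by $f^\pm/p^\pm$.
Hence $\Delta_j = \sum_{u \in \mathbb{B}} \pi(u)$, with
\begin{equation}
\label{eq:pi}
\pi(u) := \min\{1, f(u)\} - \sum_\pm \min\{p^\pm, f^\pm(u)\} =
\begin{cases}
\sum_\pm (p^\pm - f^\pm(u))_+ & \mbox{if } f(u) \ge 1, \\
\sum_\pm (f^\pm(u) - p^\pm)_+ & \mbox{if } f(u) \le 1.
\end{cases}
\end{equation}
In particular, $\Delta_j \ge 0$.

\quad Put $q^\pm := (1 \pm \tanh \ip{\theta}{a_j})/2$ and $\delta_j := p^+ - q^+ = q^- p^+ - q^+ p^-$.
The definition of $f^\pm$ gives $q^- f^+(u + a_j) = q^+ f^-(u)$.
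So for every $u$,
\begin{equation*}
\delta_j = q^- \left(p^+ - f^+(u + a_j)\right) + q^+ \left(f^-(u) - p^- \right).
\end{equation*}
Let $u, u + a_j \in \mathbb{B}$.
By \eqref{eq:pi}, the inequality
\begin{equation*}
|\delta_j| \le q^- \pi(u + a_j) + q^+ \pi(u)
\end{equation*}
holds if $\delta_j \ge 0$ and $f(u + a_j) \ge 1 \ge f(u)$,
and also if $\delta_j < 0$ and $f(u) \ge 1 \ge f(u + a_j)$.
Set $v_j := -a_j$ in the first case and $v_j := a_j$ in the second.
Summing over the admissible $u$ yields $|\delta_j| \ex(v_j) \le \Delta_j$.

\quad Now apply Lemma \ref{lem:exit} with $F_j := 2|\delta_j| = |b_j - \tanh \ip{\theta}{a_j}|$.
Since $\sum_{j \in I} b_j a_j = c$, we get
\begin{equation*}
\sum_{j \in I} |b_j - \tanh \ip{\theta}{a_j}| \le 2 \sum_{j \in I} \Delta_j + \frac{\sqrt{d}\, \kappa}{K} \Big| c - \sum_{j \in I} a_j \tanh \ip{\theta}{a_j} \Big|.
\end{equation*}
The lemma follows from $|\tanh x - x| \le x^2$ and $|a_j| \le K$.
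\end{proof}

\begin{lemma}
\label{lem:binet}
For $a_j$ and $H$ as in Theorem \ref{thm:signs}, and all $z \in \mathbb{R}^d$,
\begin{equation*}
\sum_j |\ip{a_j}{H^{-1} z}| \le d K^{d-1} |z|.
\end{equation*}
\end{lemma}
\begin{proof}
Append $K e_1, \ldots, K e_d$ to the list, so that $H = \sum_j a_j a_j^\top$.
Expanding $\det(H + zz^\top)$ by the Cauchy--Binet formula and polarizing gives
\begin{equation*}
\det(H) \ip{a_j}{H^{-1} z} = \sum_{\card(I) = d-1} \det(a_I, a_j) \det(a_I, z).
\end{equation*}
We have $|\det(a_I, z)| \le K^{d-1}|z|$ by Hadamard's inequality,
and $|\det(a_I, a_j)| \le \det(a_I, a_j)^2$ by integrality.
Finally, $\sum_j \sum_I \det(a_I, a_j)^2 = d \det(H)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signs}]
Let $U_1, \ldots, U_m$ be i.i.d. uniform on $(0,1)$ and independent of $\varepsilon$, and reveal $\varepsilon_j$ at time $U_j$.
For $0 \le t \le 1/2$, put
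\begin{equation*}
I_t := \{j: U_j > t\}, \qquad c_t := \sum_{j \in I_t} \varepsilon_j a_j, \qquad M_t := \frac{H^{-1} c_t}{1-t}.
\end{equation*}
These processes are adapted to the revealed information.
Given this information, the remaining signs are uniform subject to the sum $c_t$, and each is revealed at rate $1/(1-t)$.
Write $\Sigma := \Sigma_{[m]}$ and $\rho := |c|_{H^{-1}}$.
Each process $1_{\{j \in I_t\}}/(1-t)$ is a martingale independent of $\varepsilon$.
Hence $M$ is a bounded martingale, with
\begin{equation}
\label{eq:cov}
M_0 = H^{-1} c, \qquad \mathrm{Cov}(M_t) = \frac{t}{1-t} H^{-1} \Sigma H^{-1} \preceq H^{-1}.
\end{equation}

{\em Step 1}. We follow $M$ by a process $\theta$ of small total variation.
Use coordinates in an orthonormal eigenbasis of $H$, whose eigenvalues are $h_i \ge K^2$.
Start from $\theta_0 := M_0$.
Keep the coordinate $\theta^i$ constant until its distance from $M^i$ is at least $K/h_i$, then reset it to $M^i$, and repeat.
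There are finitely many resets, because the paths of $M$ have bounded variation.

\quad The jumps of $\theta^i$ are increments of $M^i$ between successive stopping times.
By \eqref{eq:cov}, the sum of their squares has expectation at most $1/h_i$.
Each jump has size at least $K/h_i$, so the sum of their sizes has expectation at most $1/K$.
Thus
\begin{equation}
\label{eq:lazy}
\E \sum_{t \le 1/2} |\theta_t - \theta_{t-}| \le \frac{d}{K}, \qquad |H(M_t - \theta_t)| \le \sqrt{d} K, \qquad \E |\theta_t|_H^2 \le 2 \rho^2 + 4d.
\end{equation}
The last bound uses $|M_t - \theta_t|_H^2 \le \sum_i K^2/h_i \le d$ and $\E|M_t|_H^2 \le \rho^2 + d$.

{\em Step 2}. The process $\Psi(I_t, c_t, \theta_t)$ takes values in $[0, \kappa]$ and changes in two ways.
The changes caused by revealing a sign, with the parameter held at $\theta_{t-}$, have compensator $-(1-t)^{-1} \sum_{j \in I_t} \Delta_j \, dt$.
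A reset changes the process by at most $4dK\kappa \, |\theta_t - \theta_{t-}|$, since $x \mapsto \min\{1, e^x\}$ is $1$-Lipschitz.
By \eqref{eq:lazy},
\begin{equation}
\label{eq:budget}
\E \int_0^{1/2} \sum_{j \in I_t} \Delta_j(I_t, c_t, \theta_t) \, dt \le (1 + 4d^2) \kappa.
\end{equation}

{\em Step 3}. We bound the other terms in Lemma \ref{lem:step}.
Write
\begin{equation*}
c_t - \Sigma_{I_t} \theta_t = (1-t) H (M_t - \theta_t) + (1-t) K^2 \theta_t + \left( (1-t) \Sigma - \Sigma_{I_t} \right) \theta_t.
\end{equation*}
We have $K^2 |\theta_t| \le K |\theta_t|_H$.
Also, in the Frobenius norm,
\begin{equation*}
\E \left\| \left( (1-t)\Sigma - \Sigma_{I_t} \right) H^{-1/2} \right\|_F^2 = t(1-t) \sum_j |a_j|^2 |a_j|_{H^{-1}}^2 \le d K^2,
\end{equation*}
because $\sum_j |a_j|_{H^{-1}}^2 \le d$.
With \eqref{eq:lazy} and the Cauchy--Schwarz inequality, this gives
\begin{equation*}
\E |c_t - \Sigma_{I_t} \theta_t| \lesssim K(1 + \rho), \qquad \E \ip{\theta_t}{\Sigma_{I_t} \theta_t} \lesssim 1 + \rho^2.
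\end{equation*}
Moreover, $\sum_j |\ip{a_j}{M_t - \theta_t}| \le d^{3/2} K^d \lesssim \kappa$ by Lemma \ref{lem:binet} and \eqref{eq:lazy}.
Lemma \ref{lem:step} and \eqref{eq:budget} now yield
\begin{equation}
\label{eq:integrated}
\int_0^{1/2} \E \sum_{j \in I_t} \left| b_j(I_t, c_t) - \ip{a_j}{M_t} \right| dt \lesssim \kappa (1 + \rho^2).
\end{equation}

{\em Step 4}. We return to time zero.
Let $b_j := \E \varepsilon_j$.
Since the $U_j$ are independent of $\varepsilon$,
\begin{equation*}
\E\left[ 1_{\{j \in I_t\}} b_j(I_t, c_t) \right] = (1-t) b_j, \qquad
\E\left[ 1_{\{j \in I_t\}} M_t \right] = H^{-1} \left( (1-t) c + t b_j a_j \right).
\end{equation*}
Therefore
\begin{equation*}
(1-t) \left| b_j - \ip{a_j}{H^{-1} c} \right| \le \E \left[ 1_{\{j \in I_t\}} \left| b_j(I_t, c_t) - \ip{a_j}{M_t} \right| \right] + |a_j|_{H^{-1}}^2.
\end{equation*}
Summing over $j$, integrating over $t \le 1/2$ and using \eqref{eq:integrated} gives \eqref{eq:signs}.
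\end{proof}

%------------------------------------------------------------------------------------------------
\section{A probabilistic estimate}
\label{sc4}

\quad We now pass from signs to arbitrary laws.
For a finitely supported distribution $q$ on $\Z^d$, write $q^\theta(y) \propto e^{\ip{\theta}{y}} q(y)$.
A subscript $J$ denotes the marginal on the coordinates in $J$.

\begin{theorem}
\label{thm:sum}
Let $q_1, \ldots, q_m$ be distributions on $\Z^d$ whose supports have diameter at most $K$, and let $Q := \otimes_j q_j$.
Assume that $Q(\sum_j y_j = N) > 0$, and let $P := Q(\cdot \,|\, \sum_j y_j = N)$.
Then there is $\theta \in \mathbb{Q}^d$ such that, for all $1 \le s \le m$,
\begin{equation}
\label{eq:sum}
\binom{m}{s}^{-1} \sum_{\card(J) = s} \left| P_J - \otimes_{j \in J} q_j^\theta \right|_{TV} \le (C \sqrt{d} K)^d \, \frac{s}{m}.
\end{equation}
\end{theorem}

\quad We start with a self-normalized moment bound, proved by the usual leave-one-out argument.

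\begin{lemma}
\label{lem:self}
Let $(\eta_j, v_j)$, $j \in [m]$, be independent pairs of bounded random vectors in $\mathbb{R}^d$.
Assume that $|v_j| \le K$, $\E \eta_j = 0$ and $\E \eta_j \eta_j^\top \preceq t \, \E v_j v_j^\top$.
Put $H := K^2 \Id + \sum_j v_j v_j^\top$, $H_j := H - v_j v_j^\top$ and $\eta := \sum_j \eta_j$.
Then
\begin{equation*}
\sum_j \E |\eta_j|_{H_j^{-1}}^2 \le 2dt \quad \mbox{and} \quad \E |\eta|_{H^{-1}}^2 \le 6dt.
\end{equation*}
\end{lemma}
\begin{proof}
We have $|v_j|_{H_j^{-1}} \le 1$ and $H \preceq 2 H_j$, and $H_j$ is independent of $(\eta_j, v_j)$.
So
\begin{equation*}
\sum_j \E |\eta_j|^2_{H_j^{-1}} \le t \sum_j \E |v_j|^2_{H_j^{-1}} \le 2t \, \E \sum_j |v_j|^2_{H^{-1}} \le 2dt.
\end{equation*}
Next, $\E \ip{\eta_j}{H_j^{-1}(\eta - \eta_j)} = 0$, and
\begin{equation*}
H^{-1} \eta - H_j^{-1}(\eta - \eta_j) = H_j^{-1} \eta_j - \ip{v_j}{H^{-1} \eta} H_j^{-1} v_j.
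\end{equation*}
Take the inner product with $\eta_j$ and sum over $j$.
Since $\sum_j \ip{v_j}{H^{-1}\eta}^2 \le |\eta|_{H^{-1}}^2$, we get
\begin{equation*}
\E |\eta|^2_{H^{-1}} \le \sum_j \E \left[ |\eta_j|^2_{H_j^{-1}} + |\eta_j|_{H_j^{-1}} |\ip{v_j}{H^{-1}\eta}| \right]
\le 3dt + \frac{1}{2} \E |\eta|^2_{H^{-1}}. \qedhere
\end{equation*}
\end{proof}

\quad The next proposition compares all the one-dimensional marginals of $P$ and $Q$ at once.

\begin{proposition}
\label{prop:two}
In the setting of Theorem \ref{thm:sum}, let $Y \sim P$ and $Y' \sim Q$ be independent.
Put
\begin{equation*}
v_j := Y_j - Y'_j, \quad H := K^2 \Id + \sum_j v_j v_j^\top, \quad z := N - \sum_j \E Y'_j, \quad \omega^2 := \E |z|_{H^{-1}}^2.
\end{equation*}
For any functions $\phi_j: \Z^d \to [0,1]$, the variables $\psi_j := \phi_j(Y_j) - \phi_j(Y_j')$ satisfy
\begin{equation}
\label{eq:two}
\Big| \sum_j \E \psi_j \Big| \lesssim \kappa (1 + \omega^2) + \omega \Big( \sum_j \E \psi_j^2 \Big)^{1/2}.
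\end{equation}
\end{proposition}
\begin{proof}
Let $\mathcal{P}$ be generated by the unordered pairs $\{Y_j, Y'_j\}$.
Write $v_j = \varepsilon_j a_j$, where $a_j$ is $\mathcal{P}$-measurable and $\varepsilon_j = \pm 1$.
If $v_j = 0$, let $\varepsilon_j$ be an independent fair sign.
Exchanging the two entries of a pair does not change the mass under $Q \otimes Q$.
The constraint $\sum_j Y_j = N$ reads
\begin{equation*}
\sum_j \varepsilon_j a_j = c, \quad \mbox{where } c := 2N - \sum_j (Y_j + Y'_j) \mbox{ is } \mathcal{P}\mbox{-measurable}.
\end{equation*}
So given $\mathcal{P}$, the vector $\varepsilon$ is uniform on the solutions of this equation.
The variable $\varepsilon_j \psi_j$ is $\mathcal{P}$-measurable and bounded by $1$,
and $\E[\psi_j \,|\, \mathcal{P}] = \varepsilon_j \psi_j \, \E[\varepsilon_j \,|\, \mathcal{P}]$.
Theorem \ref{thm:signs} therefore gives
\begin{equation}
\label{eq:linear}
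\Big| \sum_j \E \psi_j - \E \ip{c}{\beta} \Big| \lesssim \kappa \left( 1 + \E |c|^2_{H^{-1}} \right), \qquad \beta := H^{-1} \sum_j \psi_j v_j.
\end{equation}

\quad We have $c = z + \eta$, where $\eta := \sum_j \eta_j$ and $\eta_j := \E Y'_j - Y'_j = v_j - \E[v_j \,|\, Y]$.
Conditionally on $Y$, Lemma \ref{lem:self} applies with $t = 1$.
Thus $\E|c|^2_{H^{-1}} \le 2 \omega^2 + 12 d$.
It remains to bound the two parts of $\E \ip{c}{\beta}$.

{\em Bounding $\E \ip{z}{\beta}$}:
Since $\sum_j \ip{v_j}{H^{-1} z}^2 \le |z|^2_{H^{-1}}$, the Cauchy--Schwarz inequality gives
$|\E \ip{z}{\beta}| \le \omega (\sum_j \E \psi_j^2)^{1/2}$.

{\em Bounding $\E \ip{\eta}{\beta}$}:
Let $\beta_j := H_j^{-1} \sum_{i \ne j} \psi_i v_i$.
It is independent of $Y'_j$, so $\E \ip{\eta_j}{\beta_j} = 0$.
Also
\begin{equation*}
\beta - \beta_j = \left( \psi_j - \ip{v_j}{\beta_j} \right) H^{-1} v_j,
\end{equation*}
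and $|\ip{v_j}{\beta_j}| \le dK^d$ by Lemma \ref{lem:binet}.
Hence, by Lemma \ref{lem:self},
\begin{equation*}
|\E \ip{\eta}{\beta}| \le (1 + dK^d) \sum_j \E \left[ |\eta_j|_{H_j^{-1}} |v_j|_{H^{-1}} \right] \le \sqrt{2} \, d \, (1 + dK^d) \lesssim \kappa.
\end{equation*}
Inserting these bounds into \eqref{eq:linear} proves \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
{\em Step 1}. We reduce to the case where the mean of $\sum_j y_j$ under $Q$ is $N$.
Let $p := Q(\sum_j y_j = N)$, and
\begin{equation*}
\Lambda(\theta) := \log \int e^{\ip{\theta}{\sum_j y_j - N}} \, Q(dy) \ge \log p.
\end{equation*}
Let $\theta_i$ minimize $\Lambda(\theta) + |\theta|^2/i$.
Then $\Lambda(\theta_i) \le 0$ and $|\theta_i|^2/i \le - \log p$, so $\nabla \Lambda(\theta_i) = -2\theta_i/i \to 0$.
Each measure $\otimes_j q_j^{\theta_i}$ gives the constraint probability $p e^{-\Lambda(\theta_i)} \ge p$, and has conditional law $P$.
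A subsequential limit $Q^*$ is therefore a product measure with conditional law $P$, under which the sum has mean $N$.
Moreover, $|Q^* - \otimes_j q_j^\theta|_{TV} \le 1/m$ for some rational $\theta$.

\quad We may thus replace $Q$ by $Q^*$.
Let $\delta_s$ be the average of $|P_J - Q_J|_{TV}$ over the sets $J$ of size $s$, and let $\tau := s/m$.
In view of \eqref{eq:kappa}, it suffices to prove $\delta_s \lesssim \kappa \tau$.
We may assume that $\tau \le 1/2$ and $\kappa \tau \le 1$, since otherwise this is trivial.

{\em Step 2}. Let $Y \sim P$, $Y' \sim Q$ and uniform variables $U_1, \ldots, U_m$ be independent, and let $J_t := \{j: U_j \le t\}$.
For each $J$, choose an indicator function $\Phi_J$ with $\E \Phi_J(Y_J) - \E \Phi_J(Y'_J) = |P_J - Q_J|_{TV}$.
For $t \le \tau$, define
\begin{equation*}
u_t(J, y_J) := \E \left[ \Phi_{J_\tau}(Y'_{J_\tau}) \,\big|\, J_t = J, \, Y'_J = y_J \right], \qquad G_t := u_t(J_t, Y_{J_t}).
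\end{equation*}
For $j \notin J_t$, let $\phi_{j,t}(y) := u_t(J_t \cup \{j\}, (Y_{J_t}, y))$ and $\psi_{j,t} := \phi_{j,t}(Y_j) - \phi_{j,t}(Y'_j)$.
For any family $\xi = (\xi_{j,t})$, write
\begin{equation*}
\mathcal{I}[\xi] := \E \int_0^\tau \sum_{j \notin J_t} \xi_{j,t} \, \frac{dt}{1-t}.
\end{equation*}
The function $u_t$ solves the backward equation of the Markov chain $(J_t, Y'_{J_t})$.
Dynkin's formula for the chain $(J_t, Y_{J_t})$ then gives
\begin{equation}
\label{eq:dynkin}
\E |P_{J_\tau} - Q_{J_\tau}|_{TV} = \E G_\tau - G_0 = \mathcal{I}[\psi].
\end{equation}
With the abbreviations $\alpha := \phi_{j,t}(Y_j)$ and $\alpha' := \phi_{j,t}(Y'_j)$, it also gives
\begin{equation*}
\E G_\tau^2 - G_0^2 = \mathcal{I}\left[ \alpha^2 - G^2 - 2G(\alpha' - G) \right].
\end{equation*}
The integrand equals
\begin{equation*}
\frac{(\alpha - G)^2 + (\alpha' - G)^2}{2} + 2 \widetilde{\psi}, \quad \mbox{where } \widetilde{\psi} := \frac{(\alpha - \alpha')(\alpha + \alpha' + 2G)}{4},
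\end{equation*}
and so it is at least $\psi^2/4 + 2 \widetilde{\psi}$.
Consequently,
\begin{equation}
\label{eq:square}
\mathcal{I}[\psi^2] \le 4 + 8 \, |\mathcal{I}[\widetilde{\psi}]|.
\end{equation}
Note that $|\widetilde{\psi}| \le |\psi|$, and that $\widetilde{\psi}$ arises from the $[0,1]$-valued function $(\phi^2 + 2G\phi)/4$ as $\psi$ arises from $\phi$.

{\em Step 3}. Given $(J_t, Y_{J_t})$, the remaining coordinates of $Y$ have the law $\otimes_{j \notin J_t} q_j$ conditioned on their sum.
So Proposition \ref{prop:two} applies to them, with
\begin{equation*}
H_t := K^2 \Id + \sum_{j \notin J_t} v_j v_j^\top, \qquad z_t := \sum_{j \notin J_t} \mu_j, \qquad \mu_j := Y_j - \E Y'_j = \E[v_j \,|\, Y].
\end{equation*}
By Step 1, $\sum_j \mu_j = 0$.
Hence $z_t = \sum_j \eta_j$, where $\eta_j := (1_{\{j \notin J_t\}} - (1-t)) \mu_j$.
Conditionally on $Y$, the pairs $(\eta_j, 1_{\{j \notin J_t\}} v_j)$ are independent, and $\eta_j$ is centered with covariance
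\begin{equation*}
t(1-t) \mu_j \mu_j^\top \preceq t \, \E \left[ 1_{\{j \notin J_t\}} v_j v_j^\top \,\big|\, Y \right].
\end{equation*}
Lemma \ref{lem:self} gives $\E |z_t|^2_{H_t^{-1}} \le 6dt$.
Integrating \eqref{eq:two} over $t \le \tau$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\label{eq:both}
|\mathcal{I}[\psi]| + |\mathcal{I}[\widetilde{\psi}]| \lesssim \kappa \tau + \tau \, \mathcal{I}[\psi^2]^{1/2}.
\end{equation}
Since $\kappa \tau \le 1$ and $\mathcal{I}[\psi^2]$ is finite, \eqref{eq:square} and \eqref{eq:both} imply $\mathcal{I}[\psi^2] \lesssim 1$.
Then \eqref{eq:both} gives $\mathcal{I}[\psi] \lesssim \kappa \tau$.

\quad Finally, $\delta_s$ is nondecreasing in $s$.
The size of $J_\tau$ is binomial with integer mean $s$, so $s$ is also its median \cite{KB80}.
By \eqref{eq:dynkin}, $\delta_s \le 2 \, \mathcal{I}[\psi] \lesssim \kappa \tau$.
\end{proof}

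\quad For $s = 1$, Theorem \ref{thm:sum} states that $\sum_j |P_j - q_j^\theta|_{TV} \le (C\sqrt{d}K)^d$, whatever the number of variables.
This is a positive-temperature counterpart of \cite[Theorem 7]{EW20}.
That theorem concerns integer programs with $d$ equations and coefficients bounded by $\Delta$,
and bounds the $\ell^1$ distance from a fractional optimal vertex to an integer optimum by $d(2d\Delta + 1)^d$.
The factor $\sqrt{d}$ in \eqref{eq:sum} comes only from the Steinitz constant.
The bound $O(\sqrt{d})$ for this constant in the recent preprint \cite{OAI26} would remove it; we do not use that result.

%------------------------------------------------------------------------------------------------
\section{Finite and infinite de Finetti theorems}
\label{sc5}

\quad We return to the setting of Section \ref{sc2}.
The first theorem assumes no symmetry between the sites.

\begin{theorem}
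\label{thm:windows}
Let $X \sim P$ be $(\lambda, T)$-exchangeable, let $W_1, \ldots, W_m$ be non-interacting, and let $\mathcal{G}$ be as in Proposition \ref{prop:cond}.
Assume that, for each $j$ and each boundary condition, the range of $x_{W_j} \mapsto S_{W_j}(x)$ has diameter at most $K$, a positive integer.
Then there is a $\mathcal{G}$-measurable random vector $\Theta \in \mathbb{R}^d$ such that, almost surely, for all $1 \le s \le m$,
\begin{equation}
\label{eq:windows}
\binom{m}{s}^{-1} \sum_{\card(J) = s} \left| P\big( (X_{W_j})_{j \in J} \in \cdot \,\big|\, \mathcal{G} \big) - \otimes_{j \in J} \gamma^\Theta_{W_j}(\cdot \,|\, X_{\partial W_j}) \right|_{TV}
\le (C \sqrt{d} K)^d \, \frac{s}{m}.
\end{equation}
\end{theorem}
\begin{proof}
Condition on $\mathcal{G}$, and let $q_j$ be the law of $S_{W_j}$ under $\gamma^0_{W_j}(\cdot \,|\, X_{\partial W_j})$.
Its law under $\gamma^\theta_{W_j}(\cdot \,|\, X_{\partial W_j})$ is $q_j^\theta$.
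By Proposition \ref{prop:cond}, the vector $(S_{W_j}(X))_j$ has the law $\otimes_j q_j$ conditioned on its sum.
Given the values of the $S_{W_j}$, the windows are independent,
and their laws are the same under $P(\cdot \,|\, \mathcal{G})$ and under every product of the $\gamma^\theta_{W_j}$.
So each distance in \eqref{eq:windows} is at most the corresponding distance in \eqref{eq:sum}.
Enumerate $\mathbb{Q}^d$, and let $\Theta$ be the first point at which \eqref{eq:sum} holds for all $s$.
It exists by Theorem \ref{thm:sum}, and it is $\mathcal{G}$-measurable.
\end{proof}

\quad For separable weights we may take single sites as windows.
Then one mixture of laws with independent terms approximates the $s$-dimensional marginals, with average error $(C\sqrt{d}K)^d s/n$.
In the case of \eqref{eq:separable}, this bound is free of the ratios $r_i$ that appear in \cite[Theorem 3.2]{Tang23}.
The price is a worse dependence on the size of the alphabet, and the average over $J$.

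\quad This average cannot be dropped.
Take binary variables conditioned to have sum $1$, with $\lambda_1 = \lambda_2 \equiv 1$ and $\lambda_i(1)/\lambda_i(0)$ very small for $i \ge 3$.
Then $(X_1, X_2)$ is nearly uniform on $\{(0,1), (1,0)\}$, which is at distance $1/2$ from the mixtures of i.i.d. laws.
In a homogeneous model, however, all translates of a window have the same law, and we obtain our main result.

\begin{theorem}
\label{thm:torus}
Consider a homogeneous model of range $r$ on $(\Z/L\Z)^D$, with $n = L^D$ sites.
Let $X \sim P$ be $(\lambda, T)$-exchangeable, and let $W$ be a cube of side $\ell \le L - r$.
Then there is a random vector $\Theta \in \mathbb{R}^d$, which is a function of $X$, such that
\begin{equation}
\label{eq:torus}
\E \left| P(X_W \in \cdot \,|\, \Theta, X_{\partial W}) - \gamma_W^\Theta(\cdot \,|\, X_{\partial W}) \right|_{TV}
\le 2^D (C \sqrt{d} K_0)^d \, \frac{(\ell + r)^{D(d+1)}}{n}.
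\end{equation}
In particular, \eqref{eq:intro} holds with $k = \ell^D$, where $\Pi$ is the law of $(\Theta, X_{\partial W})$.
\end{theorem}
\begin{proof}
Place translates of $W$ on a grid of spacing $\ell + r$.
This gives
\begin{equation*}
m = \lfloor L/(\ell + r) \rfloor^D \ge 2^{-D} n/(\ell + r)^D
\end{equation*}
non-interacting windows.
Each meets $(\ell + r)^D$ of the sets $A$, so we may take $K = K_0 (\ell + r)^D$.
Apply Theorem \ref{thm:windows} with $s = 1$ and take expectations.
For some $j$,
\begin{equation*}
\E \left| P(X_{W_j} \in \cdot \,|\, \mathcal{G}) - \gamma_{W_j}^\Theta(\cdot \,|\, X_{\partial W_j}) \right|_{TV} \le \frac{(C\sqrt{d}K)^d}{m}.
\end{equation*}
The pair $(\Theta, X_{\partial W_j})$ is $\mathcal{G}$-measurable.
By convexity, the bound persists when we condition only on this pair.
Translating $W_j$ to $W$ gives \eqref{eq:torus}, and averaging over the pair gives \eqref{eq:intro}.
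\end{proof}

\quad With one conserved quantity, the error tends to zero when $k = o(\sqrt{n})$.
This covers the Ising model at every temperature and magnetization, and hard spheres at every admissible density.
A particular model may admit larger windows.
The next proposition shows that no better order holds for the whole class, even with nearest-neighbor weights on a cycle.

\begin{proposition}
\label{prop:sharp}
Let $d \ge 1$ and $p \ge 2$, and let $n \ge 3p$ be a multiple of $p$.
There is a homogeneous model on $\Z/n\Z$, with a finite alphabet, $r = 1$ and $K_0 = 3$,
and a $(\lambda, T)$-exchangeable distribution $P$ with the following property.
For an interval $W$ of $2p$ sites and every $\Pi$,
\begin{equation*}
\left| P_W - \int \gamma_W^\theta(\cdot \,|\, \xi) \, \Pi(d\theta, d\xi) \right|_{TV} \ge \frac{1}{4} \min\left\{1, \frac{p^{d+1}}{n} \right\}.
\end{equation*}
\end{proposition}
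\begin{proof}
A letter is a pair $(h, i)$, made of a clock $h \in \Z/p\Z$ and a color $i \in \{0, 1, \ldots, d, *\}$.
Two consecutive letters $(h, i), (h', i')$ have weight zero unless $h' = h + 1$ and, in addition, $i' = i$ or $h' = 0$.
In that case the weight is $\epsilon$ if $(h, i) = (0, *)$, and $1$ otherwise.
A configuration of positive weight thus consists of $m := n/p$ monochromatic segments of length $p$.

\quad The statistic depends on the first letter only.
With $e_{d+1} := 0$, set
\begin{equation*}
T(h, 0) := 0, \qquad T(h, i) := e_i - 1_{\{h = 0\}} e_{i+1} \ \ (1 \le i \le d), \qquad T(h, *) := 1_{\{h = 0\}} e_1.
\end{equation*}
A segment contributes $\zeta_0 = 0$, $\zeta_i = p e_i - e_{i+1}$ or $\zeta_* = e_1$, according to its color.
Let $q := \min\{p^d - 1, m\}$ and $P := R(\cdot \,|\, S = q e_1)$.
Let $E$ be the event that the first complete segment in $W$ has color $*$.

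\quad The linear form $z \mapsto \sum_i p^{i-1} z_i$ maps $\zeta_0, \ldots, \zeta_d$ into $p^d \Z$, and $\zeta_*$ to $1$.
So under $P$ the number of segments of color $*$ is congruent to $q$ modulo $p^d$, and hence is at least $q$.
By translation invariance,
\begin{equation*}
P(E) \ge \frac{q}{m} \ge \frac{1}{2} \min\left\{1, \frac{p^{d+1}}{n}\right\}.
\end{equation*}
On the other hand, $\zeta_* = \sum_{i=1}^d p^{-i} \zeta_i$ is a convex combination of $\zeta_0, \ldots, \zeta_d$.
Under any Gibbs distribution on $W$, the event $E$ therefore has probability at most
$\epsilon \, e^{\ip{\theta}{\zeta_*}} / \max_{0 \le i \le d} e^{\ip{\theta}{\zeta_i}} \le \epsilon$.
Take $\epsilon = q/(2m)$.
\end{proof}

\quad Finally, we pass to infinite volume.
Let $\mathcal{X}$ be finite, and consider a homogeneous model of range $r$ on $\Z^D$.
Let $\Omega$ be the compact set of configurations on which all weights are positive.
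A distribution on $\Omega$ is called $(\lambda, T)$-exchangeable if, for every finite $W$,
the conditional law of $X_W$ given the other coordinates is proportional to $\lambda_W \, g(S_W)$,
where $g$ may depend on $W$ and on those coordinates.

\quad Regard $\gamma^\theta = (\gamma_W^\theta)_W$ as a countable family of finite tables of probabilities.
Let $\Gamma$ be the closure of $\{\gamma^\theta: \theta \in \mathbb{R}^d\}$ under pointwise convergence, which is compact.
The limit points describe infinite values of $\theta$.
They are needed already in de Finetti's original theorem, to represent a constant binary sequence.
A distribution $\mu$ on $\Omega$ is a {\em Gibbs measure} for $\gamma \in \Gamma$ if it is invariant under every kernel $\gamma_W$.
The following corollary is in the spirit of \cite{AGL78, Georgii79}, and it allows arbitrary finite-range hard constraints.

\begin{corollary}
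\label{cor:infinite}
Let $\mathcal{X}$ be finite, and let $P$ be a translation-invariant $(\lambda, T)$-exchangeable distribution for a homogeneous model of finite range on $\Z^D$.
Then $P = \int_\Gamma \mu_\gamma \, \Pi(d\gamma)$ for some distribution $\Pi$ on $\Gamma$,
where $\mu_\gamma$ is a Gibbs measure for $\gamma$.
\end{corollary}
\begin{proof}
Let $X \sim P$ and $B_i := \{-i, \ldots, i\}^D$.
Take $m$ non-interacting translates of $B_i$, condition on the coordinates outside their union, and argue as in Theorem \ref{thm:torus}.
Since $m$ is arbitrary, we get a random vector $\Theta_i$ with
\begin{equation}
\label{eq:approx}
\E \left| P(X_{B_i} \in \cdot \,|\, \Theta_i, X_{\partial B_i}) - \gamma_{B_i}^{\Theta_i}(\cdot \,|\, X_{\partial B_i}) \right|_{TV} \le 1/i.
\end{equation}
Along a subsequence, the law of $(\gamma^{\Theta_i}, X)$ converges to a distribution $\rho$ on the compact space $\Gamma \times \Omega$.
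The second marginal of $\rho$ is $P$.

\quad Fix a finite set $W$, a function $f$ of finitely many coordinates, and a continuous function $h$ on $\Gamma$.
The function $F(\gamma, x) := h(\gamma) (f(x) - \gamma_W f(x))$ is continuous.
For large $i$, we have $W \subset B_i$, and $F$ depends on $x$ only through $x_{B_i}$.
Since $\gamma^\theta_{B_i} \gamma^\theta_W = \gamma^\theta_{B_i}$,
the function $F(\gamma^\theta, \cdot)$ has mean zero under $\gamma^\theta_{B_i}(\cdot \,|\, \xi)$ for all $\theta$ and $\xi$.
By \eqref{eq:approx}, $|\E F(\gamma^{\Theta_i}, X)| \le 2 \sup |F|/i$, and so $\int F \, d\rho = 0$.

\quad Disintegrate $\rho(d\gamma, dx) = \Pi(d\gamma) \mu_\gamma(dx)$.
As $h$ is arbitrary, $\mu_\gamma(f) = \mu_\gamma(\gamma_W f)$ for $\Pi$-almost every $\gamma$.
Letting $W$ run over the finite sets and $f$ over the indicators of cylinders shows that $\mu_\gamma$ is a Gibbs measure for $\gamma$.
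\end{proof}

\end{document}
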